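# Sharp Limits on the Approximation of Contracting Recurrent Systems by Shallow Temporal Convolutional Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Contracting recurrent systems forget their past exponentially fast, and Hanson and Raginsky showed that temporal convolutional nets (TCNs) of quasipolynomial size in $1/\varepsilon$ approximate them to error $\varepsilon$. We determine how small the size can be for nets with one hidden layer and for Volterra series. Even the single neuron $x_{t+1}=\operatorname{ReLU}(\lambda x_t+u_t)$ requires superpolynomial width: the optimum is
$$(1/\varepsilon)^{\,c\ln\ln(1/\varepsilon)+O(1)},\qquad c=\frac{2}{\operatorname{arccosh}(1/\lambda)}.$$
Among piecewise affine systems with contraction rate $\lambda$, the worst case has $c=2/\ln(1/\lambda)$, whatever the state dimension. For general Lipschitz systems, the worst case is $\exp\big((1+o(1))\ln^2(1/\varepsilon)/(2\ln(1/\lambda))\big)$. Volterra series need this many terms already for the single neuron. Each lower bound concerns one explicit scalar system and allows arbitrary weights, continuous activations, degrees and context lengths.

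## 1 Introduction

A stable recurrent model can be replaced by a feedforward map acting on a window of recent inputs. Qualitative forms of this principle go back to Boyd and Chua (1985). Miller and Hardt (2019) showed that a window of length $O(\ln(1/\varepsilon))$ suffices for contracting models. Hanson and Raginsky (2019) went on to bound the size of the feedforward map, obtaining a ReLU TCN of polylogarithmic width and quasipolynomial depth. They observed that other universal approximators can take the place of the deep net. For Volterra series, they argued from the degree that the ReLU of an exponentially decaying filter needs at least polynomially many terms.

This leaves a gap between polynomial and quasipolynomial size. A deep net can reach polynomial size by unrolling the recursion (Section 5), but it then repeats the sequential computation that the TCN was meant to avoid. We close the gap for the two classical models with a single nonlinear stage: shallow nets and Volterra series.

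Existing lower bounds address different questions. Pan, Hutter and Bölcskei (2024) showed that Lipschitz maps with exponentially fading memory have quasipolynomial metric entropy. This measures the size of a class and does not make any particular system hard. Separations between one and two hidden layers (Eldan and Shamir, 2016; Daniely, 2017; Safran, Reichman and Valiant, 2024) use a sequence of targets in growing dimension. So do the recent versions with compact support and unrestricted weights (Safran, 2026; arXiv:2612.41251). The closest result to our first theorem is that of Safran, Reichman and Valiant (2023): with exponentially bounded weights, approximating the maximum of $d$ numbers to accuracy $d^{-\Theta(j)}$ takes width $d^j$. That bound is polynomial in the inverse accuracy.

We fix the system and let $\varepsilon\to0$. For a contraction rate $\lambda\in(0,1)$, write
$$\ell:=\ln(1/\varepsilon),\qquad a:=\operatorname{arccosh}(1/\lambda),\qquad b:=\ln(1/\lambda).$$
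We prove that the logarithm of the optimal size has the following leading terms.

| System | One hidden layer | Volterra series |
|---|---|---|
| One ReLU neuron | $(2/a)\,\ell\ln\ell$ | $\ell^2/(2b)$ |
| Worst piecewise affine system | $(2/b)\,\ell\ln\ell$ | $\ell^2/(2b)$ |
| Worst Lipschitz system | $\ell^2/(2b)$ | $\ell^2/(2b)$ |

We know of no earlier superpolynomial lower bound, in either model, for a fixed finite-dimensional contracting system.

Section 2 fixes the definitions. Section 3 proves the main theorem, on the single neuron. Section 4 treats general recurrent systems, and Section 5 compares shallow nets with Volterra series and deeper nets. Proofs of the auxiliary results are in Appendix A.

## 2 Input-output maps and shallow approximants

Inputs are real sequences with $|u_t|\le1$ for $t\ge0$ and $u_t=0$ for $t<0$. We consider input-output maps $\mathsf F:\boldsymbol u\mapsto\boldsymbol y$ realized by
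$$x_{t+1}=f(x_t,u_t),\qquad y_t=g(x_t),\qquad x_0=0\in\mathbb R^n,\tag{1}$$
where $f(0,0)=0$ and $g(0)=0$.

**Definition 2.1.** The system (1) is *$\lambda$-contracting* if, for some norm on $\mathbb R^n$ and some constants $L_f,L_g$,
$$\|f(x,u)-f(x',u')\|\le\lambda\|x-x'\|+L_f|u-u'|,\qquad |g(x)-g(x')|\le L_g\|x-x'\|$$
for all $x,x'\in\mathbb R^n$ and $u,u'\in[-1,1]$.

The Demidovich criterion used by Hanson and Raginsky, imposed on $\mathbb R^n$, gives such a contraction in a quadratic norm.

Let $F_m(v_1,\dots,v_m)$ be the output $y_m$ when the first $m$ inputs are $v_1,\dots,v_m$. Put $L:=\max\{1,L_fL_g/(1-\lambda)\}$. Iterating the contraction gives
$$|F_m(v)-F_m(v')|\le L_fL_g\sum_{j=1}^m\lambda^{m-j}|v_j-v_j'|,\qquad |y_t-F_m(u_{t-m},\dots,u_{t-1})|\le L\lambda^m.\tag{2}$$
In particular, $|F_m|\le L$, and $F_m$ is $L$-Lipschitz in both the maximum norm and the Euclidean norm.

**Definition 2.2.** Among models $\widehat{\mathsf F}$ with $\sup_{\boldsymbol u,t}|(\mathsf F\boldsymbol u)_t-(\widehat{\mathsf F}\boldsymbol u)_t|\le\varepsilon$, let:

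- $N(\varepsilon)$ be the least width of a ReLU TCN with one hidden layer, that is, of such a net applied to $(u_{t-m},\dots,u_t)$ for some $m$;
- $W(\varepsilon)$ be the least number of branches in a *parallel Wiener model*
$$(\widehat{\mathsf F}\boldsymbol u)_t=c+\sum_{i=1}^Wp_i\Big(\sum_{s=0}^tw_{i,s}u_{t-s}\Big),$$
with arbitrary real weights and arbitrary continuous $p_i$;
- $V(\varepsilon)$ be the least number of monomials in a finite *Volterra series* $p(u_{t-m},\dots,u_t)$, with $m$ and the degree of the polynomial $p$ unrestricted.

We have $W(\varepsilon)\le N(\varepsilon)$, and we will bound $W$ from below and $N$ from above. Lower bounds on $W$ also apply to a linear state-space model of any dimension followed by a readout with one hidden layer.

Two reductions will be used throughout. For lower bounds, evaluating a Wiener model at time $d$, with $u_d=0$, approximates $F_d$ by a constant plus $W$ *ridge functions* $p_i(w_i\cdot v)$. For upper bounds, (2) shows that it suffices to approximate $F_m$ with
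$$m=m_\varepsilon:=\lceil(\ell+\ln L)/b\rceil=\ell/b+O(1).$$

Implied constants may depend on the system, including $\lambda$, and $\varepsilon$ is always sufficiently small. Our theorems are unchanged when $\varepsilon$ is multiplied by a constant, so error $O(\varepsilon)$ is enough in upper bounds.

## 3 The optimal width for a single neuron

**Theorem 3.1.** *For the system*
$$x_{t+1}=\operatorname{ReLU}(\lambda x_t+u_t),\qquad y_t=x_t,\tag{3}$$
*both $\ln W(\varepsilon)$ and $\ln N(\varepsilon)$ equal $\frac2a\,\ell\ln\ell+O(\ell)$.*

**Remark 3.2.** The theorem determines the width up to a factor polynomial in $1/\varepsilon$. The formula arises as follows. An input $k$ steps old reaches the output, with gain $\lambda^k$, only if the neuron stays active throughout. This is an AND of $k$ threshold conditions. Approximating all these ANDs to error $\varepsilon\lambda^{-k}$ takes polynomials of degree about $\ell/a$, and each unit of degree costs a factor of order $\ell^2$ in width.

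### 3.1 Two criteria

Write $B(r)$ for the closed Euclidean ball of radius $r$ about $0$ in $\mathbb R^d$. For a finite signed measure $\mu$, let $\|\mu\|$ be its total variation, and put
$$\|\widehat\mu\|_\infty:=\sup_\xi\Big|\int e^{i\xi\cdot z}\,d\mu(z)\Big|.$$
Our lower bound criterion adapts the rank method for depth-two circuits (Forster et al., 2001) and the generalized discrepancy method (see Sherstov, 2008).

**Proposition 3.3.** *Let $r,\varepsilon\in(0,1]$ and $L\ge1$. Let $G:B(2r)\to\mathbb R$ be $L$-Lipschitz with $|G|\le L$. Suppose that*
$$\|\mu\|\le1,\qquad\operatorname{supp}\mu\subseteq B\big(r/(2d)\big),\qquad\Big|\int G\,d\mu\Big|\ge3\varepsilon.\tag{4}$$

1. *If $|G(x-y)-\sum_{i=1}^\rho\alpha_i(x)\beta_i(y)|\le2\varepsilon$ on $B(r)\times B(r)$, with $\alpha_i,\beta_i$ continuous, then*
$$\rho\ge\frac{\varepsilon^2}{18L^2\|\widehat\mu\|_\infty^2}.$$
2. *If $G$ is within $\varepsilon$ on $B(2r)$ of a constant plus $W$ continuous ridge functions, then*
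$$W+1\ge\frac{\varepsilon^4}{54\,dL^4\|\widehat\mu\|_\infty^2}.$$

For upper bounds, define a *threshold polynomial of degree $D$* to be a finite linear combination of products of at most $D$ half-space indicators. Its *weight* is the sum of the absolute values of the coefficients.

**Proposition 3.4.** *Let $m,D=O(\ell)$, and let $G:[-1,1]^m\to\mathbb R$ be $O(1)$-Lipschitz in the maximum norm. Suppose $G$ is almost everywhere within $O(\varepsilon)$ of a threshold polynomial of degree $D$ and weight $e^{O(\ell)}$. Then $G$ is everywhere within $O(\varepsilon)$ of a ReLU net with one hidden layer of width $e^{O(\ell)}\ell^{2D}$.*

### 3.2 Discounted conjunctions

Polynomial approximation of AND is classical (Linial and Nisan, 1990; Buhrman et al., 1999). We need a form that keeps the constant in the exponent. For integers $0\le D\le k$, put
$$E(k,D):=\left[\binom{2k}{k+D}\Big/\binom{2k}{k}\right]^{1/2}.$$

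**Lemma 3.5.** *Let $1\le D\le k$. With respect to counting measure on $\{0,\dots,k\}$, let $q$ be the orthogonal projection of $\mathbf 1_{\{0\}}$ onto the polynomials of degree less than $D$. Then $\eta:=\mathbf 1_{\{0\}}-q$ satisfies $\eta(0)=\|\eta\|_2^2=E(k,D)^2$. Moreover,*
$$\lambda^kE(k,D)\le\sqrt{2k+1}\,e^{-aD}.\tag{5}$$
*For each large $k$, there is an integer $D=k\tanh a+O(1)$ in $[1,k]$ with*
$$\lambda^kE(k,D)\ge e^{-aD}/\sqrt{2k+1}.\tag{6}$$

The next lemma turns a function orthogonal to low-degree polynomials into a test measure. It combines the block composition of Shi and Zhu (2009) with the truncated Hilbert kernel $1/t$, which also underlies the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970). We match the truncation scales to the contraction.

**Lemma 3.6.** *Let $\varphi:\{\pm1\}^k\to\mathbb R$ satisfy $\sum_\sigma|\varphi(\sigma)|=1$ and be orthogonal to all polynomials of degree less than $D$. Put $d=k+1$ and $h=1/(16d^2)$. Let $\tau_1,\dots,\tau_k$ be independent, with $\tau_j$ having density $1/(jbt)$ for $t\in[\lambda^jh,h]$. Define $\nu$ on $\mathbb R^d$ by*
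$$\int\Phi\,d\nu:=\frac12\sum_\sigma\varphi(\sigma)\,\mathbb E\big[\Phi(\lambda h,\sigma_1\tau_1,\dots,\sigma_k\tau_k)-\Phi(0,\sigma_1\tau_1,\dots,\sigma_k\tau_k)\big].$$
*Then $\|\nu\|\le1$, $\operatorname{supp}\nu\subseteq[-h,h]^d$, and $\|\widehat\nu\|_\infty\le(1+2/b)^k/D!$.*

*Proof.* The first two claims are immediate. Fix $\xi$ and write $\mathbb Ee^{i\xi_j\sigma_j\tau_j}=c_j+i\sigma_js_j$. Then $|c_j|\le1$. Since $\int_0^x(\sin t)/t\,dt\in[0,2]$ for $x\ge0$,
$$|s_j|=\frac1{jb}\left|\int_{\lambda^jh}^h\frac{\sin(\xi_jt)}t\,dt\right|\le\frac2{jb}.$$
Expand $\prod_j(c_j+i\sigma_js_j)$ in the monomials $\prod_{j\in J}\sigma_j$ and sum against $\varphi$. The terms with $|J|<D$ vanish. The initial coordinate contributes a factor of modulus at most one. Hence
$$|\widehat\nu(\xi)|\le\sum_{|J|\ge D}\prod_{j\in J}\frac2{jb}\le\frac1{D!}\sum_J(2/b)^{|J|}=\frac{(1+2/b)^k}{D!}.\qquad\square$$

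### 3.3 Proof of Theorem 3.1

**Lower bound.** Take $k=\lfloor(\ell-4\ln\ell)/(a\tanh a)\rfloor$ and choose $D$ as in (6). Then $aD=\ell-4\ln\ell+O(1)$. For $\sigma\in\{\pm1\}^k$ with $j$ negative entries, set
$$\varphi(\sigma):=\frac{\eta(j)}{\binom kj\|\eta\|_1}.$$
The average of a polynomial of degree less than $D$ over such $\sigma$ is a polynomial in $j$ of degree less than $D$. Thus $\varphi$ satisfies the hypotheses of Lemma 3.6. By Cauchy–Schwarz,
$$\varphi(1,\dots,1)\ge E(k,D)/\sqrt{k+1}.$$

Let $\mu$ be the image of $\nu$ under the linear map
$$v_0=z_0,\qquad v_1=z_1,\qquad v_j=z_j-\lambda z_{j-1}\quad(2\le j\le k).$$
Then $\|\mu\|\le1$, $\|\widehat\mu\|_\infty\le\|\widehat\nu\|_\infty$, and $\operatorname{supp}\mu\subseteq B(2h\sqrt d)\subseteq B(1/(8d))$.

Take $z\in\operatorname{supp}\nu$ and feed $v_0,\dots,v_k$ to the neuron. The state after $v_0$ is $e_0:=z_0$. For $j\ge1$, write the state after $v_j$ as $z_j+e_j$. Then (3) becomes $e_j=\max\{\lambda e_{j-1},-z_j\}$, so
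$$F_d(v)=z_k+\max\Big\{\lambda^kz_0,\ \max_{1\le j\le k}\big(-\lambda^{k-j}z_j\big)\Big\}.$$
If $z_1,\dots,z_k$ are all positive, this equals $z_k+\lambda^kz_0$. If some $z_j$ is negative, then $-\lambda^{k-j}z_j\ge\lambda^kh$, and the value is the same for $z_0=0$ and $z_0=\lambda h$. Using (6), we obtain
$$\int F_d\,d\mu=\tfrac12\lambda^{k+1}h\,\varphi(1,\dots,1)=\Omega(k^{-3}e^{-aD})=\Omega(\ell\varepsilon).$$
So (4) holds with $r=1/4$. Proposition 3.3(2) and Lemma 3.6 give
$$\ln(W(\varepsilon)+1)\ge2\ln D!-O(\ell)=\frac2a\,\ell\ln\ell-O(\ell).$$

**Upper bound.** Let $m=m_\varepsilon$ and $s_k:=\sum_{i=0}^{k-1}\lambda^iv_{m-i}$, with $s_0=0$. Induction on $m$ gives
$$F_m(v)=\max_{0\le k\le m}s_k.\tag{7}$$
Telescoping the running maximum, and using $s_k-s_{k-1}\le\lambda^{k-1}$, we get
$$F_m(v)=\sum_{k=1}^m\int_0^{\lambda^{k-1}}\prod_{j=0}^{k-1}\mathbf 1\{s_k-s_j>t\}\,dt.$$
Each integrand is monotone in $t$ with values in $[0,1]$. Replacing the integrals by Riemann sums of mesh at most $\varepsilon/m$ therefore costs at most $\varepsilon$ in total.

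Put $D=\lceil(\ell+2\ln\ell)/a\rceil$. Keep the products with $k<D$. For $k\ge D$, replace the product by the polynomial $q$ of Lemma 3.5, evaluated at the number of factors that vanish. This changes the product by at most $\|\eta\|_\infty\le E(k,D)$. By (5), the total change is at most
$$\sum_{k=D}^m\lambda^{k-1}E(k,D)\le\lambda^{-1}m\sqrt{2m+1}\,e^{-aD}=O(\varepsilon).$$

As a function of its $k$ indicators, each replacement is a multilinear polynomial of degree less than $D$, bounded by $2$ on $\{0,1\}^k$. By Möbius inversion, the coefficient of a monomial of degree $j$ has modulus at most $2^{j+1}$. The moduli therefore sum to at most $2\cdot3^k$. We have approximated $F_m$ by a threshold polynomial of degree $D$ and weight $e^{O(\ell)}$, and Proposition 3.4 yields
$$\ln N(\varepsilon)\le2D\ln\ell+O(\ell)=\frac2a\,\ell\ln\ell+O(\ell).\qquad\square$$

## 4 General recurrent systems

### 4.1 Piecewise affine systems

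Call a map *piecewise affine* if its domain has a finite partition into sets on which it is affine, each defined by finitely many strict or weak affine inequalities. Every ReLU net is piecewise affine. The next theorem shows that the state dimension and the number of neurons affect the worst case only through the polynomial factor.

**Theorem 4.1.** *Every $\lambda$-contracting system with piecewise affine $f$ and $g$ satisfies*
$$\ln N(\varepsilon)\le\frac2b\,\ell\ln\ell+O(\ell).$$
*The scalar system*
$$x_{t+1}=\frac\lambda2\big(|x_t+u_t|-|x_t-u_t|\big)+\operatorname{ReLU}\big(u_t-\tfrac12\big),\qquad y_t=x_t\tag{8}$$
*belongs to this class and satisfies $\ln W(\varepsilon)\ge\frac2b\,\ell\ln\ell-O(\ell)$.*

**Remark 4.2.** As $\lambda\uparrow1$, we have $2/a\sim\sqrt{2/b}$. The leading coefficient thus grows like the square root of the time constant $1/b$ for (3), and linearly in it for (8). The second system propagates a parity instead of an AND.

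The upper bound uses the following consequence of the Brianchon–Gram identity.

**Lemma 4.3.** *Let $P\subset\mathbb R^m$ be a bounded set with nonempty interior, defined by $M$ affine inequalities. Then $\mathbf 1_P$ agrees almost everywhere with a threshold polynomial of degree $m$ and weight at most $2^M$.*

*Proof of Theorem 4.1.* Let $m=m_\varepsilon$. Partition $[-1,1]^m$ according to the pieces of $f$ used at the $m$ steps and the piece of $g$ used at the end. There are $e^{O(m)}$ cells. Each cell $P$ is defined by $O(m)$ affine inequalities, and on it $F_m$ equals an affine function $A_P$. Cells with empty interior are null sets, and we discard them.

On each remaining cell, (2) gives $\|\nabla A_P\|_1\le L$, so $|A_P|\le3L$ on the whole cube. There $A_P$ is within $\varepsilon$ of
$$\widetilde A_P:=-3L+\varepsilon\sum_{i=1}^{\lceil6L/\varepsilon\rceil}\mathbf 1\{A_P>-3L+i\varepsilon\}.$$
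The cells are disjoint, so $\sum_P\mathbf 1_P\widetilde A_P$ is almost everywhere within $\varepsilon$ of $F_m$. By Lemma 4.3, this sum agrees almost everywhere with a threshold polynomial of degree $m+1$ and weight $e^{O(m)}$. Proposition 3.4 gives the upper bound.

The transition map in (8) is continuous with slopes $0,\pm\lambda$ in $x$, and is Lipschitz in $u$. Hence the system is $\lambda$-contracting. It also satisfies
$$f(0,\tfrac12+z_0)=z_0\quad(0\le z_0\le\tfrac12),\qquad f(x,u)=\lambda x\operatorname{sgn}u\quad(|x|\le|u|\le\tfrac12).$$
Take $k=\lfloor(\ell-3\ln\ell)/b\rfloor$ and apply Lemma 3.6 with $\varphi(\sigma)=2^{-k}\prod_j\sigma_j$ and $D=k$. On $B(1/2)$, define
$$G(z):=F_{k+1}(\tfrac12+z_0,z_1,\dots,z_k).$$
For $z\in\operatorname{supp}\nu$, induction shows that the state just before $z_j$ is read has modulus $\lambda^{j-1}z_0\le\lambda^jh\le|z_j|$. Therefore $G(z)=\lambda^kz_0\prod_{j=1}^k\operatorname{sgn}z_j$ on the support, and
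$$\int G\,d\nu=\tfrac12\lambda^{k+1}h=\Omega(\ell\varepsilon).$$
Proposition 3.3(2), with $r=1/4$, gives
$$\ln(W(\varepsilon)+1)\ge2\ln k!-O(\ell)=\frac2b\,\ell\ln\ell-O(\ell).\qquad\square$$

### 4.2 Lipschitz systems

When the output can have a kink along a curved surface, the logarithm of the width rises from order $\ell\ln\ell$ to order $\ell^2$.

**Theorem 4.4.** *For every $\lambda$-contracting system, $\ln N(\varepsilon)$ and $\ln V(\varepsilon)$ are at most $\frac{\ell^2}{2b}+O(\ell\ln\ell)$. The $\lambda$-contracting system*
$$x_{t+1}=\lambda x_t+u_t+\operatorname{ReLU}(u_t)^2,\qquad y_t=\operatorname{ReLU}(x_t)\tag{9}$$
*satisfies $\ln W(\varepsilon)\ge\frac{\ell^2}{2b}-O(\ell\ln\ell)$.*

The state equation in (9) is affine in the state, so it meets the Demidovich criterion, including its differentiability requirement. The lower bound rests on the following test measure.

**Lemma 4.5.** *Fix $r\in(0,1]$ and a smooth function $\psi$ on $[-2r,2r]$ with $\psi(0)=0$ and $\psi''>0$. Let $k=\lfloor\ell/b\rfloor$, $d=k+1$, and*
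$$G(w,z):=\operatorname{ReLU}\Big(w+\sum_{s=1}^k\lambda^s\psi(z_s)\Big).\tag{10}$$
*There is a measure $\mu$ satisfying (4) with $\ln\|\widehat\mu\|_\infty^2\le-\frac{\ell^2}{2b}+O(\ell\ln\ell)$.*

*Proof.* Let $Z_1,\dots,Z_k$ be independent and uniform on $[-d^{-2},d^{-2}]$, and put $h=24k\varepsilon$. We take a difference of order $2k$ across the kink:
$$\int\Phi\,d\mu:=4^{-k}\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}\,\mathbb E\,\Phi\Big(jh-\sum_s\lambda^s\psi(Z_s),\,Z\Big).$$
Then $\|\mu\|\le1$, and the support has radius $O(d^{-3/2}+kh)=o(1/d)$.

On the integers, the second central difference of ReLU is $\mathbf 1_{\{0\}}$. Its central difference of order $2k$ at zero therefore has modulus $\binom{2k-2}{k-1}$, and
$$\Big|\int G\,d\mu\Big|=h\,4^{-k}\binom{2k-2}{k-1}\ge\frac h{8k}=3\varepsilon.$$

The Fourier transform factors as
$$\widehat\mu(\omega,\xi)=\sin^{2k}(\omega h/2)\prod_{s=1}^k\mathbb Ee^{i(\xi_sZ_s-\omega\lambda^s\psi(Z_s))}.$$
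It vanishes for $\omega=0$. Van der Corput's lemma states that $|\int_Ie^{i\phi}|\le8(\min_I|\phi''|)^{-1/2}$ for a smooth real phase on an interval (Stein, 1993, Chap. VIII). For $\omega\ne0$, it bounds the $s$th expectation by $Cd^2(|\omega|\lambda^s)^{-1/2}$. Since $\sin^{2k}(\omega h/2)\le|\omega h|^{k/2}$,
$$\|\widehat\mu\|_\infty^2\le\prod_{s=1}^k\frac{C^2d^4h}{\lambda^s}=\exp\Big(-k\ell+\frac{bk^2}2+O(\ell\ln\ell)\Big).$$
Substituting $k=\ell/b+O(1)$ completes the proof. $\square$

*Proof of Theorem 4.4.* For the lower bound, set
$$c:=(1-\lambda)/4,\qquad r:=\lambda c/2.\tag{11}$$
Let $k=\lfloor\ell/b\rfloor$ and $\kappa:=(c+c^2)\sum_{s=1}^k\lambda^s\in[\lambda c,1/2]$. For $(w,z)\in B(2r)$, feed the inputs
$$c+z_k,\ \dots,\ c+z_1,\ w-\kappa$$
to (9). The first $k$ lie in $[0,1]$ and the last lies in $[-1,0]$. The output is therefore (10) with $\psi(z)=(1+2c)z+z^2$. This substitution is a translation and a reordering of coordinates, so it preserves ridge functions and the bounds on $F_{k+1}$. Lemma 4.5 and Proposition 3.3(2) give the lower bound.

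For the upper bounds, we use the Jackson kernels. For each $n\ge1$, there is an even, nonnegative trigonometric polynomial of degree at most $n$ with integral one and first absolute moment $O(1/n)$ on $[-\pi,\pi]$ (DeVore and Lorentz, 1993, Chap. 7).

Let $m=m_\varepsilon$. Convolve $F_m(\cos\theta_1,\dots,\cos\theta_m)$ with these kernels, using $n_s=\lceil m\lambda^s/\varepsilon\rceil$ in the variable $\theta_{m-s}$. By (2), the error is $O(\sum_s\lambda^s/n_s)=O(\varepsilon)$. The result is even in each variable, so it is a polynomial in $v_j=\cos\theta_j$. It has at most $M:=\prod_{s<m}(2n_s+1)$ monomials, and
$$\ln M=\sum_{s=0}^{m-1}(\ell-bs)+O(\ell\ln\ell)=\frac{\ell^2}{2b}+O(\ell\ln\ell).$$
This bounds $V(\varepsilon)$.

Now repeat the construction with the cosine replaced by the $2\pi$-periodic triangle wave that equals $2\theta/\pi$ on $[-\pi/2,\pi/2]$. We obtain a trigonometric polynomial in $\pi v/2$ with at most $M$ terms and frequencies of size $e^{O(\ell)}$. It is bounded by $L$, so Parseval and Cauchy–Schwarz bound the sum of the moduli of its coefficients by $L\sqrt M$. Lemma A.1 converts it to a ReLU net of width $Me^{O(\ell)}$. $\square$

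## 5 Comparison of architectures

Hanson and Raginsky compare TCNs with Volterra series using the ReLU of a linear filter. With filter coefficients $\lambda^s$ and a delay of one step, their example is
$$x_{t+1}=\lambda x_t+u_t,\qquad y_t=\operatorname{ReLU}(x_t).\tag{12}$$
Here $N(\varepsilon)=1$. For Volterra series, this system turns out to be as hard as any $\lambda$-contracting system, to leading order in the exponent.

**Theorem 5.1.** *For each of the systems (3) and (12),*
$$\ln V(\varepsilon)=\frac{\ell^2}{2b}+O(\ell\ln\ell).$$

*Proof.* The upper bound is part of Theorem 4.4. For the lower bound we pass to logarithmic coordinates, in which monomials become exponentials and the kink becomes curved.

Take $c,r$ from (11) and $k=\lfloor\ell/b\rfloor$. For $(w,z)\in[-2r,2r]^{k+1}$, use the inputs
$$ce^{z_k},\ \dots,\ ce^{z_1},\ w-c\sum_{s=1}^k\lambda^s.$$
They lie in $[-1,1]$, and the first $k$ are positive. Both systems therefore output the function $G$ of (10), with $\psi(z)=c(e^z-1)$. The substitution is $1$-Lipschitz, so $G$ is $L$-Lipschitz and $|G|\le L$.

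A Volterra series with $V$ terms now gives an $\varepsilon$-approximation of $G$ on this cube, of the form
$$p(w,z)=\sum_{i=1}^Vp_i(w)\,e^{\gamma_i\cdot z},$$
with $p_i$ polynomials. Choose a grid of $O(1/\varepsilon)$ points $t_j$ in $[-r,r]$, including the endpoints, with mesh at most $\varepsilon$. Let $\chi_j$ be its piecewise linear hat functions. For $x=(x_0,x')$ and $y=(y_0,y')$ in $B(r)$, put
$$Q(x,y):=\sum_j\chi_j(x_0)\,p(t_j-y_0,x'-y')=\sum_{i,j}\big[\chi_j(x_0)e^{\gamma_i\cdot x'}\big]\big[p_i(t_j-y_0)e^{-\gamma_i\cdot y'}\big].$$
Since $G$ is $1$-Lipschitz in $w$, we have $|Q(x,y)-G(x-y)|\le2\varepsilon$. The last sum has $O(V/\varepsilon)$ terms. Proposition 3.3(1) and Lemma 4.5 finish the proof. $\square$

Additional layers remove the superpolynomial growth. For the neuron, with $s_k$ as in (7), consider
$$\sum_{i=0}^{\lceil1/((1-\lambda)\varepsilon)\rceil}\min\Big\{\varepsilon,\ \sum_{k=1}^m\operatorname{ReLU}(s_k-i\varepsilon)\Big\}.$$
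The $i$th term equals $\varepsilon$ if $(i+1)\varepsilon\le F_m$ and vanishes if $i\varepsilon\ge F_m$. The sum is thus within $\varepsilon$ of $F_m$, and it is a ReLU net with two hidden layers and $O(\ell/\varepsilon)$ units. One recurrent neuron therefore separates Volterra series from one hidden layer, and one hidden layer from two, each by a superpolynomial factor.

For a general $\lambda$-contracting system, one can interpolate $f$ and $g$ to accuracy $\varepsilon$ on a bounded neighborhood of the reachable states, using ReLU nets of size polynomial in $1/\varepsilon$. Unrolling $m_\varepsilon$ steps gives a deep TCN of polynomial size, and contraction keeps the accumulated error at $O(\varepsilon)$. So the quasipolynomial size in the bound of Hanson and Raginsky can be reduced to polynomial by depth, while for shallow nets and Volterra series it cannot.

## A Omitted proofs

*Proof of Proposition 3.3.* (1) Let $Q(x,y)=\sum_i\alpha_i(x)\beta_i(y)$. Write $B=B(r)$ and $B'=B(r-r/(2d))$, so that the volumes satisfy $|B'|\ge|B|/2$. We have $|Q|\le3L$. Without increasing $\rho$, we may take the $\alpha_i$ orthonormal in $L^2(B)$. Then
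$$\sum_i\|\beta_i\|_{L^2(B')}^2\le9L^2|B||B'|.$$
Extend $\alpha_i$ by zero. By Plancherel, the function $y\mapsto\int\alpha_i(y+z)\,d\mu(z)$ has $L^2$ norm at most $\|\widehat\mu\|_\infty$.

For $y\in B'$ and $z\in\operatorname{supp}\mu$, we have $y+z\in B$ and $|Q(y+z,y)-G(z)|\le2\varepsilon$. By (4) and Cauchy–Schwarz,
$$\varepsilon\le\frac1{|B'|}\left|\int_{B'}\!\int Q(y+z,y)\,d\mu(z)\,dy\right|\le\frac{\|\widehat\mu\|_\infty}{|B'|}\sum_i\|\beta_i\|_{L^2(B')}\le3L\sqrt{2\rho}\,\|\widehat\mu\|_\infty.$$

(2) We smooth with a positive polynomial kernel on a sphere, in the manner of Newman and Shapiro (1964). Put $K=\lceil2dL^2/\varepsilon^2\rceil\le3dL^2/\varepsilon^2$. For $x\in B$, let
$$\tilde x:=\Big(x/r,\sqrt{1-|x|^2/r^2}\Big)\in S^d\subset\mathbb R^{d+1}.$$
Let $X\in S^d$ have density proportional to $(1+\tilde x\cdot X)^K$, and let $X'$ consist of its first $d$ coordinates. For continuous $\Phi$ on $B$, define $(\mathcal T\Phi)(x):=\mathbb E\,\Phi(rX')$. This operator does not increase the uniform norm.

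The variable $|X-\tilde x|^2/4=(1-\tilde x\cdot X)/2$ has the $\mathrm{Beta}(d/2,K+d/2)$ distribution. Hence $\mathbb E|X-\tilde x|^2=2d/(K+d)$, and $|\mathcal T\Phi-\Phi|\le\varepsilon$ whenever $\Phi$ is $L$-Lipschitz.

Suppose $\Phi$ is a ridge function with direction $w\neq0$. The normalizing constant of the density does not depend on $\tilde x\in S^d$. So $\mathcal T\Phi$ is given by a polynomial of degree at most $K$ in $\tilde x$, invariant under all orthogonal maps fixing $(w,0)$. Such a polynomial is a polynomial in $(w,0)\cdot\tilde x$ and $|\tilde x|^2$. It follows that $\mathcal T\Phi$ is a polynomial of degree at most $K$ in $w\cdot x$.

Now let $p$ be the given approximant, with directions $w_1,\dots,w_W$, and set
$$Q(x,y):=\mathcal T[p(\cdot-y)](x).$$
This kernel is continuous and is within $2\varepsilon$ of $G(x-y)$. For every $y$, the function $Q(\cdot,y)$ lies in the span of $1$ and the powers $(w_i\cdot x)^j$ with $1\le j\le K$. Part (1) applies with $\rho\le(W+1)K$. $\square$

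The next lemma is a form of the sampling argument of Maurey and Barron (Barron, 1993; Klusowski and Barron, 2018).

**Lemma A.1.** *Let $T(v)=\sum_\omega c_\omega e^{i\omega\cdot v}$ be a real-valued finite sum with $\sum|c_\omega|\le S$ and all $\|\omega\|_1\le\Lambda$, where $S,\Lambda\ge1$. Let $\varepsilon\in(0,1]$ and $J=S\Lambda^2/\varepsilon$. Then $T$ is within $\varepsilon$ on $[-1,1]^m$ of a ReLU net with one hidden layer of width $O(mJ^2\ln(2J))$.*

*Proof.* The real part of each nonconstant term is $|c_\omega|\phi(w\cdot v)$, where $\|w\|_1=1$ and $\phi$ is a shifted cosine of frequency at most $\Lambda$. On $[-1,1]$,
$$\phi(t)=\phi(-1)+\phi'(-1)\operatorname{ReLU}(t+1)+\int_{-1}^1\phi''(s)\operatorname{ReLU}(t-s)\,ds.$$
Thus $T(v)=c+A\,\mathbb E[\sigma\operatorname{ReLU}(w\cdot v-s)]$, with $0\le A\le3S\Lambda^2$ and a random triple satisfying $\sigma=\pm1$, $\|w\|_1=1$ and $|s|\le1$.

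Replace the expectation by the average of $N$ independent samples. Including the factor $A$, each sample is bounded by $2A$ and is $A$-Lipschitz in the maximum norm. It therefore suffices to achieve error $\varepsilon/2$ on a $1/(12J)$-net of the cube, which can be chosen with $(O(J))^m$ points. By Hoeffding's inequality, the probability of failure at one point is at most $2\exp(-N/(288J^2))$. A union bound completes the proof. $\square$

*Proof of Proposition 3.4.* Let $H$ be the threshold polynomial. After removing factors that are constant on the cube, each indicator agrees almost everywhere with $\chi(w\cdot v-c)$. Here $\|w\|_1=1$, $|c|\le1$, and $\chi$ is the $2\pi$-periodic function equal to $1$ on $(0,\pi)$ and $0$ on $(-\pi,0)$.

Let $\chi_n$ be the Fejér mean of $\chi$ of order $n$. It takes values in $[0,1]$. Since $|\widehat\chi(j)|\le1/(\pi|j|)$ for $j\ne0$, the moduli of its coefficients sum to at most $2+\ln n$. Parseval's identity and Cauchy–Schwarz give $\|\chi_n-\chi\|_{L^1[-\pi,\pi]}=O(n^{-1/2})$.

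Obtain $H_n$ from $H$ by replacing every $\chi$ with $\chi_n$. For $U$ uniform on $[-1,1]^m$, put
$$Y_v:=(1-\varepsilon)v+\varepsilon U,\qquad T(v):=\mathbb EH_n(Y_v).$$
The point $Y_v$ lies in the cube, has a density, and is within $2\varepsilon$ of $v$ in the maximum norm. Hence $|\mathbb EH(Y_v)-G(v)|=O(\varepsilon)$ for every $v$ in the cube.

Each $w$ has a coordinate of modulus at least $1/m$, so $w\cdot Y_v$ has density at most $m/(2\varepsilon)$. Replacing the factors of each product one at a time gives
$$|T(v)-\mathbb EH(Y_v)|\le e^{O(\ell)}\frac{Dm}{\varepsilon\sqrt n}\le\varepsilon$$
for a suitable $n=e^{O(\ell)}$.

Finally, $T$ is a finite exponential sum whose frequencies satisfy $\|\omega\|_1\le Dn$. Averaging over $U$ multiplies each coefficient by a number of modulus at most one. The moduli of the coefficients therefore sum to at most
$$e^{O(\ell)}(2+\ln n)^D=e^{O(\ell)}\ell^D.$$
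Lemma A.1 gives width $e^{O(\ell)}\ell^{2D}$. $\square$

*Proof of Lemma 3.5.* The discrete Chebyshev polynomials $t_n$ have degree $n$ and are orthogonal on $\{0,\dots,k\}$. In the normalization of Szegő (1975, §2.8),
$$|t_n(0)|=\frac{k!}{(k-n)!},\qquad\|t_n\|_2^2=\frac{(k+n+1)!}{(2n+1)(k-n)!}.$$
Since $E(k,n)^2=k!^2/((k-n)!(k+n)!)$, for $n<k$ we have
$$\frac{t_n(0)^2}{\|t_n\|_2^2}=\frac{(2n+1)\,k!^2}{(k-n)!\,(k+n+1)!}=E(k,n)^2-E(k,n+1)^2.$$
Summing over $n<D$ gives $\|q\|_2^2=1-E(k,D)^2$, so $\|\eta\|_2^2=E(k,D)^2$. By orthogonality, $\eta(0)=\langle\eta,\eta+q\rangle=\|\eta\|_2^2$.

Put $\vartheta=(1+\tanh a)/2$. Because $\cosh a=1/\lambda$, we have $\vartheta=\lambda e^a/2$ and $1-\vartheta=\lambda e^{-a}/2$. Therefore
$$\lambda^{2k}E(k,D)^2=e^{-2aD}\cdot\frac{4^k}{\binom{2k}k}\cdot\Pr\big[\mathrm{Bin}(2k,\vartheta)=k+D\big].$$
The middle factor lies in $[1,2k+1]$, which proves (5). For (6), let $k+D=\lfloor(2k+1)\vartheta\rfloor$. This is a mode of the binomial distribution, so its probability is at least $1/(2k+1)$. Also $D=k\tanh a+O(1)$, and $1\le D\le k$ for large $k$. $\square$

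*Proof of Lemma 4.3.* The Brianchon–Gram identity (see Beck and Robins, 2015) states that a full-dimensional polytope $P$ with facet half-spaces $H_i$ satisfies
$$\mathbf 1_P=\sum_Q(-1)^{\dim Q}\prod_{i:\,Q\subseteq\partial H_i}\mathbf 1_{H_i},$$
where $Q$ runs over the nonempty faces, including $P$ itself. Distinct faces give distinct index sets.

Discard the inequalities with zero normal, and make the others weak. Relax them by arbitrarily small generic amounts, so that no $m+1$ of the boundary hyperplanes have a common point. For the perturbed polytope, the identity has at most $2^M$ terms, each with at most $m$ factors.

There are only finitely many possible lists of signs and index sets. One list therefore occurs along a sequence of perturbations tending to zero. Passing to the limit gives the required identity at every point outside the original boundary hyperplanes. $\square$
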